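# TWO NONPOLYHEDRAL CONSTRAINTS CAN MAKE TILT STABILITY HARD TO TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a polyhedral set, tilt stability for a smooth objective is decided by one test of positive-definiteness on a subspace. One test is shown still to suffice when a single smooth convex inequality is added under Slater's condition. In contrast, take any two closed convex sets that are not locally polyhedral. One constraint of each type, together with $O(n)$ linear inequalities, can make tilt stability equivalent to the positivity of a quadratic form at all vertices of the $n$-cube. Exponentially many tests are then needed, and the decision problem is coNP-hard, even for strictly feasible convex problems with quadratic growth. With linear inequalities and a fixed number of constraints drawn from one explicit planar convex set, the problem becomes undecidable.

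**Key words.** Tilt stability, second-order optimality, generalized Hessians, polyhedral convexity, lower bounds, undecidability.

**AMS subject classifications.** 49J53, 90C31; Secondary 90C60, 52A20

## 1. Introduction.

A second-order condition is useful to the extent that it can be checked. For tilt stability, Poliquin and Rockafellar [1] obtained a general characterization and, for polyhedral constraints, reduced it to linear algebra. Their paper ends by leaving nonpolyhedral classes of sets to future work. For which of those classes can a comparable reduction exist?

Let $C$ be a closed convex set and $f_0$ a $\mathcal C^2$ function. A point $\bar x\in C$ is *tilt-stable* for $f_0$ on $C$ if, for some $\delta>0$, the mapping
$$v\mapsto\operatorname{argmin}\{f_0(x)-\langle v,x\rangle \mid x\in C,\ |x-\bar x|\le\delta\}$$
is single-valued and Lipschitz near $0$, with value $\bar x$ at $0$. The vector $\bar v=-\nabla f_0(\bar x)$ then lies in the normal cone $N_C(\bar x)$. Once $(C,\bar x,\bar v)$ is fixed, the generalized Hessian criterion [1, Theorem 4.2] shows that tilt stability depends only on the matrix $\nabla^2f_0(\bar x)$. We ask how complicated that dependence can be.

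**DEFINITION 1.1.** *A definiteness test is a condition of the form "$\nabla^2f_0(\bar x)+Q$ is positive-definite on $L$," where $Q$ is a symmetric matrix and $L$ is a subspace. A list of tests describes tilt stability for $(C,\bar x,\bar v)$ if, for every $\mathcal C^2$ function $f_0$ with $\nabla f_0(\bar x)=-\bar v$, the point $\bar x$ is tilt-stable exactly when all the tests hold.*

By [1, Theorem 4.5], one test suffices when $C$ is polyhedral, however degenerate its description. It has $Q=0$, and $L$ is the span of the critical cone.

Call a closed convex set $D$ *locally polyhedral* if it agrees near each of its points with a polyhedral set. A *constraint of type $D$* is a condition $T(x)\in D$ with $T$ affine. A point is *strictly feasible* for a system of such constraints and linear inequalities if each $T(x)$ lies in the relative interior $\operatorname{ri}D$ and each inequality is strict.

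The polyhedral test applies to every finite system of constraints of locally polyhedral types. Our main result shows that no other type has such a test.

**THEOREM 1.2.** *Let $D_1$ and $D_2$ be closed convex sets in finite-dimensional spaces, possibly equal, neither of them locally polyhedral. For each $n\ge2$ there is a set $C_n$ of points $x=(w,y,z)\in\mathbb R^n\times\mathbb R^2\times\mathbb R^{n+2}$, containing $0$ and described by a strictly feasible system of one constraint of type $D_1$, one of type $D_2$, and $6n-5$ linear inequalities, with the following properties. For a symmetric $n\times n$ matrix $H$ let*
$$f_H(x)=\tfrac12\langle w,Hw\rangle+\tfrac12|y|^2+\langle c,z\rangle,\qquad c_j=9^{\,n+2-j}.$$

*(a) For every $H$, one has $f_H(x)\ge\frac12|x|^2$ for all $x\in C_n$ near $0$.*

*(b) The origin is tilt-stable for $f_H$ on $C_n$ if and only if*
$$\langle\sigma,H\sigma\rangle>0\quad\text{for all }\sigma\in\{-1,1\}^n.\tag{1.1}$$

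*The constraint of type $D_i$ involves only $(y_i,z_i)$ and does not depend on $n$. The linear inequalities do not depend on $D_1,D_2$, and have rational coefficients computable in time polynomial in $n$.*

No smoothness, curvature or definability is assumed of the sets $D_i$. They may be discs, or polygons with accumulating vertices. The two constraints may simply be $z_1\ge y_1^2$ and $z_2\ge y_2^2$, which together form one $4\times4$ linear matrix inequality.

**COROLLARY 1.3.** *In the setting of Theorem 1.2, let $\mathcal K_n$ be the set of matrices $H$ for which the origin is tilt-stable.*

*(a) Every list of definiteness tests describing tilt stability for $(C_n,0,(0,0,-c))$ has at least $2^{n-1}/(2n+4)$ members.*

*(b) Suppose $\mathcal K_n=\{H\mid \mathcal A(H,u)\succ0\text{ for some }u\}$, where $\mathcal A$ is affine with values in the symmetric $k\times k$ matrices. Then $k+1\ge2^{n^\gamma}$ for large $n$, where $\gamma>0$ is an absolute constant.*

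*(c) Deciding whether an integer matrix $H$ belongs to $\mathcal K_n$ is coNP-complete, even for positive-semidefinite $H$.*

Parts (a) and (b) need no complexity hypothesis. In particular, a closed convex set $D$ is locally polyhedral if and only if one test describes tilt stability for every strictly feasible system of linear inequalities and two constraints of type $D$. The number two cannot be lowered, as the next result shows when $D$ is a disc.

**THEOREM 1.4.** *Let $C=\{x\in P\mid g(x)\le0\}$, where $P$ is polyhedral convex and $g$ is a convex $\mathcal C^2$ function that is negative somewhere on $P$. For every $\bar x\in C$ and $\bar v\in N_C(\bar x)$, a single definiteness test describes tilt stability.*

The test is given in Section 4. With more constraints, even a very simple set $D$ can rule out every algorithm.

**THEOREM 1.5.** *Let $D_*$ be the closed convex hull of the points $(1/k,1/k^2)$, $k=\pm1,\pm2,\dots$, and let $E$ be a recursively enumerable set of positive integers. There are a rational convex quadratic function $f_0$ and sets $C(\theta)$, $0<\theta\le1$, in a space of fixed dimension, with the following properties.*

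*(a) Each $C(\theta)$ is described by a strictly feasible system with a fixed number of linear inequalities and constraints of type $D_*$. The coefficients are affine functions of $\theta$ over the rationals.*

*(b) The origin is the unique minimizer of $f_0$ on $C(\theta)$, with quadratic growth.*

*(c) For each positive integer $a$, the origin is tilt-stable on $C(1/a)$ if and only if $a\notin E$.*

*Consequently, tilt stability for such systems with rational data is undecidable.*

Many extensions of the polyhedral test are known under nondegeneracy or related qualification conditions; see [2]–[4]. Degenerate problems have been treated for nonlinear programs in [5], for one or two quadratic inequalities with no further constraints in [6], for a single second-order cone in [7], and for certain semidefinite programs in [8].

The closest negative result we know is that of Gfrerer and Mordukhovich [5]. They show that under the Mangasarian–Fromovitz condition alone, the first and second derivatives of the data at $\bar x$ do not determine tilt stability. That obstruction comes from missing information and does not apply to quadratic data. The lower bounds here hold when the constraints are completely known.

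Hardness is also known for recognizing local minimizers of nonconvex quadratic programs [9] and for computing Lipschitz constants of multiparametric quadratic programs [10]. In Theorem 1.2, local optimality is guaranteed, and the question is whether any local Lipschitz constant exists.

The idea of the proof is that a nonpolyhedral constraint lets a tilt of the objective act as a perturbation of the right-hand side of the remaining constraints. Section 2 develops this fact. Section 3 combines it with a folding construction, in the spirit of the one-parameter linear programs with exponentially many optimal bases of Murty [11] and the encoding of hard problems along such paths by Disser and Skutella [12]. Theorems 1.4 and 1.5 are proved in Sections 4 and 5.

## 2. Normal Cones to Triangular Systems.

Tilt stability will be recognized through secants to the graph of $N_C$.

**PROPOSITION 2.1.** *Let $C$ be closed and convex, let $f_0$ be $\mathcal C^2$, and let $\bar v=-\nabla f_0(\bar x)\in N_C(\bar x)$. Then $\bar x$ is tilt-stable if and only if*
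$$\liminf\frac{\langle x-x',\nabla^2f_0(\bar x)(x-x')\rangle+\langle v-v',x-x'\rangle}{|x-x'|^2}>0,\tag{2.1}$$
*where $(x,v)$ and $(x',v')$ tend to $(\bar x,\bar v)$ in $\operatorname{gph}N_C$ with $x\ne x'$. The lower limit is $\infty$ if there are no such sequences.*

**Proof.** The function $f=f_0+\delta_C$ is prox-regular and subdifferentially continuous [1, Proposition 4.1], and $\partial f=\nabla f_0+N_C$. Since $f_0$ is $\mathcal C^2$, condition (2.1) says that a localization of $\partial f$ around $(\bar x,0)$ is strongly monotone. This is necessary by [1, Theorem 1.3(c)].

For sufficiency we use the theorem of Chieu, Hien and Nghia [13], also stated in [7, Theorem 2.1]. For such $f$, it gives tilt stability whenever there is $\alpha>0$ with $\langle\eta,\xi\rangle\ge\alpha|\xi|^2$ for every tangent vector $(\xi,\eta)$ to $\operatorname{gph}\partial f$ at every point near $(\bar x,0)$. Strong monotonicity implies this inequality. □

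A *profile* will be a convex Lipschitz function $h:\mathbb R\to[0,\infty)$ such that $h(0)=0$, $h(y)>0$ for $y>0$, and $h(y)/y\to0$ as $y\downarrow0$.

**PROPOSITION 2.2.** *If a closed convex set $D$ is not locally polyhedral, there are a profile $h$ and an affine mapping $T$ on $\mathbb R^2$ such that, for $(y,t)$ near $(0,0)$,*
$$T(y,t)\in D\iff t\ge h(y),\qquad t>h(y)\implies T(y,t)\in\operatorname{ri}D.$$

**Proof.** Work in the affine hull of $D$, which has dimension at least two, and choose an interior point $p$ of $D$. For a large cube $B$ centered at $p$, the set $D\cap B$ is not a polytope. A theorem of Klee [14] says that a convex body is a polytope if all its two-dimensional sections through a given interior point are polygons. Hence $D$ has a plane section $S$ through $p$ for which $S\cap B$ has infinitely many extreme points. At an accumulation point $q$ of these, $S$ agrees locally with no polyhedral set.

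Take affine coordinates $(y,t)$ in the plane, with origin $q$ and the positive $t$-axis passing through $p$. Near the origin, $S$ is the epigraph of a finite convex function $h$ with $h(0)=0$. After a reflection if necessary, $h$ is linear on no interval $[0,\epsilon]$. After a shear, its right derivative at $0$ is zero. Then $h\ge0$, and $h(y)>0$ for $y>0$. Extending $h$ affinely beyond a small interval gives a profile. Since the plane meets $\operatorname{ri}D$, the interior of $S$ lies in $\operatorname{ri}D$. □

Now let $x=(w,y,z)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^N$, where $N>m$. A *triangular system* is a system
$$z_j\ge\varphi_j(x),\qquad j=1,\dots,N,\tag{2.2}$$
of the following form.

- For $j\le m$, $\varphi_j(x)=h_j(y_j)$ with $h_j$ a profile.
- For $m<j<N$, $\varphi_j$ is a finite convex function of $z_1,\dots,z_{j-1}$ vanishing at the origin.
- $\varphi_N(x)=\max\{0,\ \max_k[\langle a_k,w\rangle-b_k(z)]\}$ for finitely many vectors $a_k$ and linear forms $b_k$ in $z_1,\dots,z_{N-1}$.

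We require every $\varphi_j$ to be Lipschitz in each variable $z_i$, with a common constant $\Lambda\ge1$.

For $s\in\mathbb R^m$, define $Z(s)\in\mathbb R^N$ by taking $Z_j=s_j$ for $j\le m$, then $Z_j=\varphi_j(Z_1,\dots,Z_{j-1})$ for $m<j<N$, and finally $Z_N=0$. The mapping $Z$ is Lipschitz, and $Z(0)=0$. Put
$$W(s)=\{w\mid\langle a_k,w\rangle\le b_k(Z(s))\text{ for all }k\}.$$
We assume that
$$W(0)=\{0\},\qquad 0\in W(s)\ \text{ for all }s.\tag{2.3}$$
The first condition gives a constant $\kappa$ with $|w|\le\kappa\max_k\langle a_k,w\rangle$ for all $w$. In particular, $|w|=O(|s|)$ on $W(s)$.

**THEOREM 2.3.** *Let $C$ be given by a triangular system satisfying (2.3). Set $c_j=(8\Lambda+1)^{N-j}$ and $\bar v=(0,0,-c)$.*

*(a) If $(x,v)\in\operatorname{gph}N_C$ is near enough to $(0,\bar v)$, then $z=Z(s)$ and $w\in W(s)$, where $s_j=h_j(y_j)$. As two such pairs $(x,v)$ and $(x',v')$ tend to $(0,\bar v)$,*
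$$|z-z'|=o(|y-y'|).\tag{2.4}$$

*(b) For every sequence $s^\nu\to0$ in $\mathbb R^m_+$ there are $y^\nu\to0$ and $v^\nu\to\bar v$ such that*
$$v^\nu\in N_C\big(w,y^\nu,Z(s^\nu)\big)\quad\text{for all }w\in W(s^\nu).$$

*(c) There is $\alpha>0$ with $\langle c,z\rangle\ge\alpha(|w|+|z|)$ on $C$.*

**Proof.** Take $w=0$, $y=0$, and choose each $z_j$ in turn slightly above $\varphi_j$. This gives points arbitrarily near $0$ that satisfy (2.2) strictly. By the normal cone formula under Slater's condition [15, Section 23], $N_C(x)$ consists of the vectors
$$v=\sum_j\lambda_j(g_j-e_j),\qquad g_j\in\partial\varphi_j(x),\quad\lambda_j\ge0,\quad\lambda_j\big(z_j-\varphi_j(x)\big)=0,\tag{2.5}$$
where $e_j$ is the unit vector of the coordinate $z_j$. Write $-c'$ for the $z$-part of $v$, and $g_{ji}$ for the $z_i$-component of $g_j$. The $z$-part of (2.5) reads
$$\lambda_i=c_i'+\sum_{j>i}\lambda_jg_{ji},\qquad |g_{ji}|\le\Lambda.\tag{2.6}$$

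**Claim.** *If $|c_i'-c_i|\le c_i/4$ for all $i$, then for every choice of the subgradients $g_j$, the solution of (2.6) satisfies $c_i/2\le\lambda_i\le2c_i$ for all $i$.*

This follows by downward induction on $i$, because the sum in (2.6) has absolute value at most $2\Lambda\sum_{j>i}c_j=(c_i-1)/4$.

To prove (a), let $(x,v)\to(0,\bar v)$ in $\operatorname{gph}N_C$. By the claim, eventually $\lambda_j\ge1/2$ for all $j$, so every constraint is active. Hence the first $N-1$ coordinates of $z$ are those of $Z(s)$.

The $w$-part of $v$ tends to zero, and therefore so does the $w$-part of $g_N$. The latter is a subgradient of $\varphi_N$ as a function of $w$ alone. That partial subdifferential is the convex hull of a subset of $\{0\}\cup\{a_k\}$. There are finitely many such hulls, and those that omit $0$ lie at a positive distance from it. Eventually, then, $w$ minimizes $\varphi_N$ for the given $z$. The minimum value is $0$ by (2.3). Thus $z_N=0$ and $w\in W(s)$.

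The $y$-part of $v$ also tends to zero, so $h_j$ has a subgradient $t_j$ at $y_j$ with $t_j\to0$. For two pairs, the subgradient inequalities give
$$|h_j(y_j)-h_j(y_j')|\le\max\{|t_j|,|t_j'|\}\,|y_j-y_j'|.$$
Since $Z$ is Lipschitz, (2.4) follows.

For (b), let $y_j^\nu\ge0$ solve $h_j(y_j^\nu)=s_j^\nu$. Then $y_j^\nu\to0$, and the right derivative of $h_j$ at $y_j^\nu$ tends to zero. At $(w,y^\nu,Z(s^\nu))$ with $w\in W(s^\nu)$, all constraints are active. Use these right derivatives to define $g_j$ for $j\le m$, use any subgradients for $m<j<N$, and take $g_N=0$. None of these choices depends on $w$. Solve (2.6) with $c'=c$. The multipliers are positive and bounded by the claim, so (2.5) gives a normal vector $v^\nu$ tending to $\bar v$.

For (c), take $x=0$, with $g_j=0$ for $j\le m$ and for $j=N$. The claim shows that $(0,0,-c')\in N_C(0)$ whenever $|c_i'-c_i|\le c_i/4$ for all $i$. Hence $\langle c',z\rangle\ge0$ on $C$ for every such $c'$, which gives
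$$\langle c,z\rangle\ge\tfrac14\sum_ic_i|z_i|\ge\tfrac14|z|.$$
On $C$ we also have $|w|\le\kappa\max_k[z_N+b_k(z)]\le\kappa'|z|$ for a constant $\kappa'$. □

## 3. Proof of the Main Result.

**Proof of Theorem 1.2.** Let $(h_i,T_i)$ be given for $D_i$ by Proposition 2.2. Write $z=(z_1,z_2,p_1,\dots,p_{n-1},r)$, and define linear forms
$$u_1=z_1-z_2,\qquad u_{j+1}=p_j-2^{-j}(z_1+z_2)\quad(1\le j\le n-2).$$
Let $C_n$ be given by $T_i(y_i,z_i)\in D_i$ for $i=1,2$, by $r\ge0$, and, for $j=1,\dots,n-1$, by
$$|u_j|\le p_j,\qquad|w_j-w_n|\le p_j-u_j+r,\qquad|w_j+w_n|\le p_j+u_j+r.$$
There are $6n-5$ linear inequalities. Near $0$, the set agrees with the solution set of a triangular system with $m=2$, $N=n+2$ and $\Lambda=1$. The points near $0$ that satisfy that system strictly are strictly feasible for $C_n$.

At $z=Z(s)$ we have $p_j=|u_j|$. Put $\sigma_j(s)=1$ if $u_j\ge0$, put $\sigma_j(s)=-1$ otherwise, and let $\sigma_n(s)=1$. If $u_j\ge0$, the conditions on $w$ with index $j$ say that $w_j=w_n$ and $|w_n|\le u_j$. If $u_j<0$, they say that $w_j=-w_n$ and $|w_n|\le-u_j$. Therefore
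$$W(s)=\big\{\tau\sigma(s)\ \big|\ |\tau|\le\min_j|u_j(Z(s))|\big\}.\tag{3.1}$$
In particular, (2.3) holds. Theorem 2.3(c) gives
$$f_H(x)\ge\alpha(|w|+|z|)-\tfrac12\|H\|\,|w|^2+\tfrac12|y|^2$$
for $x\in C_n$ near $0$, which proves (a).

*Necessity in (b).* Fix a sign vector $\sigma$. Replacing it by its negative if necessary, assume $\sigma_n=1$. Choose a number $u_{n-1}$ of sign $\sigma_{n-1}$ with $0<|u_{n-1}|<2^{2-n}$, and define
$$u_j=\sigma_j(u_{j+1}+2^{-j}),\qquad j=n-2,\dots,1.$$
Inductively, $u_j$ has sign $\sigma_j$, $0<|u_j|<2^{1-j}$, and $u_{j+1}=|u_j|-2^{-j}$. These numbers are thus the values of our linear forms at $Z(s)$ for
$$s=\tfrac12(1+u_1,\,1-u_1)\in\mathbb R^2_+.$$
By positive homogeneity and (3.1), each $W(s/\nu)$ is a nondegenerate segment parallel to $\sigma$.

Apply Theorem 2.3(b) to $s^\nu=s/\nu$, and choose two different points in each segment. This gives sequences in (2.1) for which $v=v'$ and $x-x'$ is a multiple of $(\sigma,0,0)$. The quotient equals $\langle\sigma,H\sigma\rangle/n$. Tilt stability therefore requires (1.1).

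*Sufficiency in (b).* Assume (1.1). Take sequences realizing the lower limit in (2.1), and pass to a subsequence along which
$$(x-x')/|x-x'|\to\xi=(\xi_w,\xi_y,\xi_z).$$
By Theorem 2.3(a), $\xi_z=0$, and eventually $w\in W(s)$ and $w'\in W(s')$. We may assume that both $\sigma(s)$ and $\sigma(s')$ are constant along the sequence.

If the two sign vectors agree, (3.1) shows that $\xi_w$ is a multiple of their common value. If they differ at an index $j$, then
$$|u_j(z)|+|u_j(z')|=|u_j(z-z')|=o(|x-x'|).$$
By (3.1), $|w|+|w'|=o(|x-x'|)$, so $\xi_w=0$.

In both cases $\xi_w$ is a multiple of a sign vector. Since $N_C$ is monotone, the lower limit is at least $\langle\xi_w,H\xi_w\rangle+|\xi_y|^2$. This is positive, because $|\xi_w|^2+|\xi_y|^2=1$. Proposition 2.1 completes the proof. □

**Proof of Corollary 1.3.** By Theorem 1.2, $\mathcal K_n$ is the open cone (1.1).

(a) Applied to $f_H$, a list of $l$ tests takes the form $M_i(H)\succ0$, $i=1,\dots,l$. Each $M_i$ is affine in $H$ and has size at most $2n+4$. The polynomial $\prod_i\det M_i(H)$ is positive on $\mathcal K_n$ and vanishes on its boundary.

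For a sign vector $\sigma$, the matrix $H=nI-\sigma\sigma^T$ gives equality in (1.1) at $\pm\sigma$ and strict inequality at every other sign vector. So the boundary of $\mathcal K_n$ contains a relatively open part of the hyperplane $\langle\sigma,H\sigma\rangle=0$. The polynomial is consequently divisible by $2^{n-1}$ pairwise nonproportional linear forms. Hence $l(2n+4)\ge2^{n-1}$.

(b) In the space of symmetric matrices with zero diagonal, let
$$\Pi=\operatorname{conv}\{\sigma\sigma^T-I\mid\sigma\in\{-1,1\}^n\}.$$
This is an affine copy of the cut polytope, and it contains $0$. Lee, Raghavendra and Steurer [16] proved that, for an absolute constant $\gamma>0$ and large $n$, any spectrahedron having the cut polytope as an affine image requires matrices of size at least $2^{n^\gamma}$.

For $X$ in this space, $I/n+X\in\mathcal K_n$ if and only if $\langle R,X\rangle>-1$ for all $R\in\Pi$. By the bipolar theorem, $\Pi$ is the set of $R$ with $\langle R,X\rangle\ge-1$ for all such $X$. Write
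$$\mathcal A(I/n+X,u)=A_0+A(X)+B(u),$$
with $A$ and $B$ linear. This matrix inequality is strictly feasible, so semidefinite duality gives
$$\Pi=\{A^*Y\mid Y\succeq0,\ B^*Y=0,\ \langle A_0,Y\rangle\le1\}.$$
The right side is a linear image of a spectrahedron of size $k+1$.

(c) A sign vector violating (1.1) certifies nonmembership, so the problem is in coNP. For an integer vector $a$, the matrix $aa^T$ fails (1.1) exactly when $\langle a,\sigma\rangle=0$ for some sign vector $\sigma$. That is the NP-complete partition problem [17]. □

**Remark 3.1.** By Theorem 2.3(c), every critical direction for $C_n$ at the origin has $w=0$ and $z=0$. The Hessian of $f_H$ is thus positive-definite on the span of the critical cone for every $H$. The directions that decide tilt stability lie outside the subspace used by the polyhedral test.

## 4. A Single Smooth Constraint.

In Theorem 1.4, the case $g(\bar x)<0$ is covered by [1, Theorem 4.5]. Assume $g(\bar x)=0$. We may translate $\bar x$ to $0$ and replace $P$ by its tangent cone there, which changes nothing locally. Write $P^*$ for the polar cone and $a=\nabla g(0)$.

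The normal vectors to $C$ at $x$ are
$$v=u+\lambda\nabla g(x),\qquad u\in N_P(x),\quad\lambda\ge0,\quad\lambda g(x)=0.\tag{4.1}$$
If $\hat x\in P$ has $g(\hat x)<0$, then $\langle v,\hat x-x\rangle\le\lambda g(\hat x)$. Hence $\lambda$ is bounded when $(x,v)$ is bounded. We can therefore define
$$\bar\lambda=\max\{\lambda\ge0\mid\bar v-\lambda a\in P^*\},\qquad\bar u=\bar v-\bar\lambda a,\qquad F=P\cap\bar u^\perp.$$
Define a subspace $L$ according to three cases.

1. If $\bar\lambda=0$, let $L=\operatorname{span}F$.
2. If $\bar\lambda>0$ and $g$ takes positive values on $F$ arbitrarily near $0$, let $L=(\operatorname{span}F)\cap a^\perp$.
3. If $\bar\lambda>0$ and $g\le0$ on $F$ near $0$, let $L=\operatorname{span}(F\cap a^\perp)$.

The following statement proves Theorem 1.4.

**THEOREM 4.1.** *In this setting, let $f_0$ be $\mathcal C^2$ with $\nabla f_0(0)=-\bar v$. The origin is tilt-stable if and only if $\nabla^2f_0(0)+\bar\lambda\nabla^2g(0)$ is positive-definite on $L$.*

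**Proof.** *Sufficiency.* Consider a sequence $(x,v)\to(0,\bar v)$ represented as in (4.1). We first show that, along a subsequence, $x\in F$ and the multipliers can be chosen to converge to $\bar\lambda$.

Pass to a subsequence on which $N_P(x)$ is a fixed cone $G$ and the given multipliers converge to some $\lambda_0$. Then $\bar v-\lambda_0a\in G\subset P^*$. Thus $\lambda_0\le\bar\lambda$, and
$$0=\langle\bar v-\lambda_0a,x\rangle=\langle\bar u,x\rangle+(\bar\lambda-\lambda_0)\langle a,x\rangle.$$
Both terms on the right are nonpositive, since $\langle a,x\rangle\le g(x)\le0$. Both therefore vanish, so $x\in F$ and $\bar u\in G$.

If $\lambda_0<\bar\lambda$, we also obtain $\langle a,x\rangle=g(x)=0$. Then $x$ minimizes $g-\langle a,\cdot\rangle$, so $\nabla g(x)=a$. The multipliers for $(x,v)$ are now the solutions of the linear system $\lambda\ge0$, $v-\lambda a\in G$. This system is solvable, and $\bar\lambda$ solves it when $v$ is replaced by $\bar v$. Hoffman's error bound [18] gives a solution within $O(|v-\bar v|)$ of $\bar\lambda$, as required.

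Now take sequences realizing the lower limit in (2.1), with $(x-x')/|x-x'|\to\xi$. We may assume $x,x'\in F$ and $\lambda,\lambda'\to\bar\lambda$. In case 1, $\xi\in L$, and monotonicity of $N_C$ shows that the lower limit is at least $\langle\xi,\nabla^2f_0(0)\xi\rangle>0$.

If $\bar\lambda>0$, then eventually $g(x)=g(x')=0$. Hence $\langle a,\xi\rangle=0$. Monotonicity of $N_P$ and Taylor's formula give
$$\begin{aligned}\langle v-v',x-x'\rangle&\ge\lambda\langle\nabla g(x),x-x'\rangle+\lambda'\langle\nabla g(x'),x'-x\rangle\\&=\bar\lambda\langle x-x',\nabla^2g(0)(x-x')\rangle+o(|x-x'|^2).\end{aligned}$$
It remains to check that $\xi\in L$, which is already known in case 2.

In case 3, let $\tilde x$ be the projection of $x$ on $F\cap a^\perp$. Then $0=\langle a,\tilde x\rangle\le g(\tilde x)\le0$, and Hoffman's bound gives $|x-\tilde x|=O(|\langle a,x\rangle|)$. It follows that
$$0=g(x)-g(\tilde x)=(1+o(1))\langle a,x\rangle.$$
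Eventually $x\in F\cap a^\perp$, and likewise for $x'$. Thus $\xi\in L$, and (2.1) holds.

*Necessity.* Some $d\in F$ has $\langle a,d\rangle<0$. Otherwise $-a$ would belong to $F^*$, which is the tangent cone to the polyhedral set $P^*$ at $\bar u$. This would give $\bar u-\epsilon a\in P^*$ for small $\epsilon>0$, contrary to the maximality of $\bar\lambda$. We may take $d\in\operatorname{ri}F$.

We claim that, arbitrarily near $0$, there are smooth manifolds $M\subset F\cap C$ on which $\bar\lambda g=0$ and whose tangent spaces tend to $L$. In case 1, use a small relatively open part of $F$ around $\tau d$, where $\tau>0$ is small. In case 3, use a small relatively open part of $F\cap a^\perp$.

In case 2, the convex set $\operatorname{ri}F$ contains points near $0$ where $g>0$ and points near $0$ where $g<0$. It therefore contains zeros of $g$ arbitrarily near $0$. At these zeros $\langle\nabla g(x),d\rangle<0$, so $F\cap\{g=0\}$ is locally a manifold. Its tangent space $(\operatorname{span}F)\cap\nabla g(x)^\perp$ tends to $L$. This proves the claim.

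For $x\in M$, the vector $\bar u+\bar\lambda\nabla g(x)$ is normal to $C$. Given a unit vector $\xi\in L$, use these normals along short secants of the manifolds whose directions tend to $\xi$. The quotient in (2.1) tends to $\langle\xi,(\nabla^2f_0(0)+\bar\lambda\nabla^2g(0))\xi\rangle$. This must be positive if the origin is tilt-stable. □

## 5. Application to Decidability.

Near the origin, $D_*$ is the epigraph of the even function $h$ that interpolates $t^2$ linearly between the points $1/k$. Extended affinely beyond $[-1,1]$, this function is a profile. Its slope on $[1/(k+1),1/k]$ is $1/k+1/(k+1)$. We will use the estimates
$$t^2\le h(t)\le t^2+t^4\qquad(|t|\le1)\tag{5.1}$$
and
$$\Delta(t,t'):=h(t+t')-h(t)=(2+o(1))\,tt'\qquad(t\downarrow0,\ 0<t'=o(t)).\tag{5.2}$$

**Proof of Theorem 1.5.** By the Davis–Putnam–Robinson–Matiyasevich theorem [19], $a\in E$ is equivalent to the solvability in integers of a fixed polynomial equation with parameter $a$. Introduce additional unknowns and use the identity $2qq'=(q+q')^2-q^2-q'^2$. The equation then becomes a finite system, in integers $q_1,\dots,q_{m-1}$, of equations of the forms
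$$q_1=a,\qquad q_i=1,\qquad q_i+q_j=q_l,\qquad q_j=q_i^2.\tag{5.3}$$

For $s\in\mathbb R^m$ put
$$\epsilon=s_m,\quad e=h(\epsilon),\quad\eta=h(e),\quad\mu=\Delta\big(\epsilon,\Delta(e,\eta)\big),\quad d_i=s_i-\epsilon.$$
As $\epsilon\downarrow0$, (5.1) and (5.2) give
$$e=\epsilon^2+O(\epsilon^4),\qquad\eta=(1+o(1))\epsilon^4,\qquad\mu=(4+o(1))\epsilon^7.$$
For $i=1,\dots,m$, impose the inequalities
$$h(h(d_i))<\mu,\qquad 2h(s_i)<h(s_i+\eta)+h(s_i-\eta).\tag{5.4}$$
To the four kinds of equation in (5.3), assign respectively the inequalities
$$\begin{gathered}|\theta d_1-e|<\theta e/2,\qquad|d_i-e|<e/2,\qquad|d_i+d_j-d_l|<e/2,\\|2h(d_i)-h(d_j+e)+h(d_j)+h(e)|<\eta.\end{gathered}\tag{5.5}$$

**Claim.** *For $\theta=1/a$, the system (5.4)–(5.5) has solutions in $\mathbb R^m_+$ arbitrarily near $0$ if and only if $a\in E$.*

*Justification.* Suppose $s\in\mathbb R^m_+$ is small and satisfies (5.4). The first inequality forces $\epsilon>0$ and, by (5.1), $|d_i|\le2\epsilon^{7/4}$. The second says that $h$ is not affine on $[s_i-\eta,s_i+\eta]$. Hence $s_i=1/k_i+O(\epsilon^4)$ for positive integers $k_i$.

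Put $q_i=k_m-k_i$. Then
$$d_i=\frac{q_i}{k_ik_m}+O(\epsilon^4),\qquad\frac1{k_ik_m}=\epsilon^2\big(1+O(\epsilon^{3/4})\big).$$
It follows that $q_i=O(\epsilon^{-1/4})$ and
$$d_i=q_i\epsilon^2+O(\epsilon^{5/2}).\tag{5.6}$$
By (5.1) and (5.6), the expression inside the last absolute value in (5.5) equals
$$2d_i^2-2d_je+O(\epsilon^7)=2(q_i^2-q_j)\epsilon^4+O(\epsilon^{17/4}).\tag{5.7}$$
All implied constants are absolute. The $q_i$ are integers and $a$ is fixed. For small enough $\epsilon$, therefore, (5.6) and (5.7) make each inequality in (5.5) equivalent to its equation in (5.3). Arbitrarily small solutions thus imply $a\in E$.

Conversely, let $q$ solve (5.3). Put $q_m=0$ and $s_i=1/(k-q_i)$, and let $k\to\infty$. Then $h(h(d_i))=O(\epsilon^8)$, and each $s_i$ is a breakpoint of $h$. So (5.4) holds for large $k$, and the equivalence just proved gives (5.5). This establishes the claim.

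Let $\rho(s)$ be the positive part of the smallest difference between the right and left sides in (5.4)–(5.5). Then $\rho(0)=0$, and $\rho(s)>0$ exactly when $s$ solves that system. The function $\rho$ is built from $s$ by finitely many linear combinations, maxima and applications of $h$.

Start with the constraints $z_j\ge h(y_j)$ for $j\le m$, and introduce one further variable $z_j$ for each maximum and each application of $h$. The associated $\varphi_j$ is either a maximum of linear forms in the earlier variables or $h$ of such a form. Arrange that $Z_{N-1}(s)=\rho(s)$. With a scalar $w$, finish with
$$z_N\ge\max\{0,\ w-z_{N-1},\ -w-z_{N-1}\}.$$
This is a triangular system with $W(s)=[-\rho(s),\rho(s)]$, so (2.3) holds. One integer $\Lambda$ serves for all $\theta\in(0,1]$.

Define $C(\theta)$ by writing each inequality of the form $z_j\ge h(\ell)$ as $(\ell,z_j)\in D_*$. This changes nothing near $0$, and it gives (a). With $c$ as in Theorem 2.3, let
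$$f_0(x)=\tfrac12|y|^2+\langle c,z\rangle.$$
Theorem 2.3(c) gives quadratic growth near the origin. Convexity then makes the origin the unique minimizer, proving (b).

Finally, let $\theta=1/a$. If $a\in E$, the claim supplies $s^\nu\to0$ in $\mathbb R^m_+$ with $\rho(s^\nu)>0$. Theorem 2.3(b) gives secants in the direction $(1,0,0)$ with $v=v'$. Their quotient in (2.1) is zero, so the origin is not tilt-stable.

If $a\notin E$, then $\rho$ vanishes near $0$ in $\mathbb R^m_+$. By Theorem 2.3(a), the sequences in (2.1) eventually have $w=w'=0$ and $|z-z'|=o(|y-y'|)$. The lower limit is at least $1$, so the origin is tilt-stable. This proves (c), and taking $E$ nonrecursive gives undecidability. □
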